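# Skew Howe duality for triangular matrices and the limit of Macdonald's sorting networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy identity for Schubert polynomials is the triangular counterpart of the character identity of skew Howe duality. It defines a probability measure on permutations. For constant specializations these measures are marginals of Macdonald's random sorting network, in which a reduced word of the longest permutation is weighted by the product of its letters. We prove that the empirical distribution of the wire trajectories of this network converges to an explicit law on a two-parameter family of curves, and we compute the limit density of swaps. This answers questions of Young and is the analogue of the Archimedean limit for Macdonald's weights. We also find the limit permuton for all specializations $x_i=a(i/n)-t$, $y_{n+1-i}=a(i/n)+t$ with $a$ continuous and $a>|t|$. The proofs use a one-parameter family of local limits of reduced pipe dreams, whose wire speeds we determine exactly.

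## Introduction and main results

The exterior algebra of the space of $n\times k$ matrices is a multiplicity-free $GL_n\times GL_k$-module. Taking characters in this skew Howe duality gives the probability measure
$$\frac{s_\lambda(x)\,s_{\bar\lambda'}(y)}{\prod_{i\le n,\;j\le k}(x_i+y_j)}\tag{1}$$
on Young diagrams in the rectangle. Nazarov, Nikitin and Sarafannikov [NNS] identified its principal specializations with $q$-Krawtchouk ensembles and found the local limit, the limit shape and the fluctuations. Piecewise smooth specializations were treated in [BNNS]. These works rely on the determinantal structure of the random diagram.

We replace the rectangle by the triangle $i+j\le n$. Only a Borel subgroup now acts on the columns. By a theorem of Watanabe [W], the exterior algebra is filtered by Kraśkiewicz–Pragacz modules, whose characters are the Schubert polynomials $\mathfrak S_w$. The ratio of characters becomes the *Cauchy measure* on $S_n$,
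$$\mu_n(w\,|\,x,y)=\frac{\mathfrak S_w(x)\,\mathfrak S_{ww_0}(y)}{\prod_{i+j\le n}(x_i+y_j)},\tag{2}$$
where $w_0$ is the longest permutation. The underlying identity was used by Stanley [S] to bound the largest principal specialization. Permuton limits are known for non-reduced pipe dreams [MPPY]. For reduced ones, with a different weight on $w$, they are conjectured in [APP].

Put $N=\binom n2$. Macdonald [M, (6.11)] proved that the sum of $i_1\cdots i_N$ over the reduced words of $w_0$ is $N!$. *Macdonald's sorting network* is the random reduced word with probability $i_1\cdots i_N/N!$. For constant $x$ and $y$, the measure (2) is the law of the product of a final segment of this word of binomial length. A similar relation between (1) and rectangular tableaux was found in [PS].

For uniformly random reduced words, Dauvergne [D] proved the conjecture of [AHRV] that the wires follow sine curves. Young [Y] gave a sampling algorithm for Macdonald's weights. He asked for a description, even a conjectural one, of the trajectories, the swap density and the intermediate permutations. We obtain all three.

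For $\alpha\in\mathbb R$, $\rho>0$ and $|\theta|\le\pi/2$ put
$$\varpi_\alpha(\rho)=\frac{\alpha\rho}{(\alpha^2+\rho^2)^{3/2}},\qquad \psi_\alpha=\arctan\frac{\alpha\tan\theta}{\sqrt{\alpha^2+\rho^2}},$$
$$K_\alpha(\rho,\theta)=\varpi_\alpha(\rho)\Big(\frac12-\frac{\psi_\alpha+\sin\psi_\alpha\cos\psi_\alpha}{\pi}\Big).$$
Fix a continuous function $a>0$ on $[0,1]$ and let $|t|\le\min a$. For $0\le s<1$, let $R_t(s)$ be the least $R\ge0$ such that
$$\int_0^1\frac{R^2+t^2}{R^2+a(\ell)^2}\,d\ell\ge s.$$
If $R_t(s)<\rho$, set $\theta=\arccos(R_t(s)/\rho)$ and
$$I_\pm(s)=\int_0^1K_{a(\ell)}(\rho,\pm\theta)\,d\ell-sK_t(\rho,\pm\theta).$$
The limit curves are
$$X_t(\rho,I)=\sup\{s:\ R_t(s)<\rho,\ I_+(s)<I<I_-(s)\}.\tag{3}$$
Their parameters are sampled as follows:
$$\ell\text{ is uniform on }[0,1],\qquad \rho\text{ has density }\varpi_{a(\ell)},\qquad I=\int_\ell^1\varpi_{a(\ell')}(\rho)\,d\ell'.\tag{4}$$

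**Theorem 1 (Limit trajectories).** *In Macdonald's sorting network, let $nX^{(n)}_j(t)$, $t\in[-1,1]$, be the position of wire $j$ after $(1+t)N/2$ letters, interpolated linearly. As $n\to\infty$, the measure $\frac1n\sum_j\delta_{X_j^{(n)}}$ on $C[-1,1]$ converges weakly in probability to the law of the curve $t\mapsto X_t(\rho,I)$ given by (3) and (4) with $a\equiv1$.*

In this case $R_t(s)^2=(s-t^2)_+/(1-s)$, and the curve joins $1-\ell$ to $\ell$. For $t>0$ it equals $\ell\varpi_1(\rho)/\varpi_t(\rho)$ whenever this number is less than $t^2$.

**Corollary (Swap density).** *For the same network, $\frac1N\sum_r\delta_{(i_r/n,\;2r/N-1)}$ converges weakly in probability to the measure on $[0,1]\times[-1,1]$ with density*
$$\frac{2s}{\pi}\Big(\frac{\arctan(t/R)}{t}+\frac{R}{R^2+t^2}\Big),\qquad R^2=\frac{(s-t^2)_+}{1-s}.$$

**Theorem 2 (Limit shape).** *Let $a$ be continuous, $a>|t|$, and let $x_i=a(i/n)-t$, $y_{n+1-i}=a(i/n)+t$. If $w$ has the law (2), then $\frac1n\sum_i\delta_{(i/n,\,w(i)/n)}$ converges weakly in probability to the law of $(\ell,X_t(\rho,I))$.*

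The choice $a(\ell)=e^{-\gamma\ell}$, $t=0$ gives $x_i=q^{i-(n+1)/2}$, $y_j=q^{(n+1)/2-j}$ with $q=e^{-\gamma/n}$. This is the centred form of the second specialization of [NNS].

Next we describe the local limit, which plays the role of the discrete sine process. For $0<\kappa<1$ and $|p|\le1$ put
$$\theta=\frac{\pi p}2,\quad \sin\psi=\sqrt\kappa\sin\theta,\quad C=\frac{\sqrt\kappa\cos\theta}{\cos\psi},\quad H_\kappa(p)=C\Big(1-\frac{2\psi}\pi\Big),\quad V_\kappa=-H_\kappa'.\tag{5}$$

**Theorem 3 (Local limit).** *There are translation-invariant ergodic measures $\mu_\kappa$, $0<\kappa<1$, on tilings of $\mathbb Z^2$ by crosses and elbows with the following properties.*

*(i) In Theorem 2 take $t=0$, and choose a reduced pipe dream of $w$ with probability proportional to its monomial in $x$. Near row $\tau n$ and antidiagonal $sn$, where $0<\tau<s<1$, it converges to $\mu_\kappa$. Here $\kappa=a(\tau)^2/(a(\tau)^2+R^2)$, and $R>0$ solves $\int_\tau^1\frac{a^2}{a^2+R^2}\,d\ell=1-s$.*

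*(ii) Under $\mu_\kappa$ the crosses have density $\frac2\pi\arcsin\sqrt\kappa$. The number of wires separating two points that are $J$ rows and $\lfloor vJ\rfloor$ antidiagonals apart, divided by $J$, converges in $L^1$ to $\frac12\int_{-1}^1|v-V_\kappa(p)|\,dp$.*

In this sense the wire speeds are distributed as $V_\kappa(p)$ with $p$ uniform. After rescaling, the limit $\kappa\to0$ is the arcsine law of [D].

We borrow two ideas from [DV] and [D]: wires minimize a flux, and the local speeds can be recovered from this property by inverting an integral transform. The local input there is the limit constructed in [ADHV, GR] by the Edelman–Greene bijection, which has a single state up to a time change. Here the state varies in space and time, and we compute it from a determinant. We find its speeds by testing it in auxiliary networks.

In Section 1 we express local probabilities as determinants, and in Section 2 we compute their limits. Section 3 completes the proof of Theorem 3. Theorems 1 and 2 and the Corollary are proved in Section 4.

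## 1. Networks and determinants

In this section we reduce local probabilities to determinants of bounded size.

The nil-Coxeter algebra has generators $u_1,\dots,u_{n-1}$, subject to $u_k^2=0$ and the braid relations. It has a basis $u_w$, $w\in S_n$. Put
$$h_k(c)=1+cu_k,\qquad A_i(c)=h_{n-1}(c)\cdots h_i(c),\qquad A=A_1,\qquad \tilde A(c)=A(-c)^{-1},$$
and $\Theta=\sum_k ku_k$. For $z\in\mathbb R^n$ let $\mathfrak S(z)=A_1(z_1)\cdots A_{n-1}(z_{n-1})$. We use the following facts from [FS, FK]. The elements $A(c)$ commute with each other, and
$$\mathfrak S(z)=\sum_w\mathfrak S_w(z)u_w,\qquad \mathfrak S(z)^{-1}=\sum_w\mathfrak S_w(-z)u_{w^{-1}},$$
$$\partial_k\mathfrak S(z)=\mathfrak S(z)u_k,\qquad \mathfrak S(z+t)=e^{t\Theta}\mathfrak S(z).$$
Here $\partial_k$ is the divided difference and $z+t=(z_1+t,\dots,z_n+t)$. The coefficients of $\mathfrak S(y)^{-1}\mathfrak S(z)$ are the double Schubert polynomials $\mathfrak S_w(z;y)$.

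Let $\langle Y\rangle$ be the coefficient of $u_{w_0}$ in $Y$, and let a bar denote the automorphism $u_k\mapsto u_{n-k}$. Then $\langle YY'\rangle=\langle\bar Y'Y\rangle$ and $\bar A=\tilde A$. Write $z^*=(-z_n,\dots,-z_1)$.

A *network* is a product of factors with nonnegative coefficients. We choose one term from each factor, with probability proportional to the coefficient of $u_{w_0}$ in their product. This gives a wiring diagram in which any two wires cross exactly once. A factor $h_k(c)$ is a tile: a cross if $cu_k$ is chosen, and an elbow otherwise. A boundary between factors is a *cut*.

We need two kinds of networks.

**(T) Triangles.** Let $a_i=a(i/n)$ and consider
$$\mathfrak S(a^*)^{-1}\cdot A_1(\alpha_1)\cdots A_{n-1}(\alpha_{n-1})\cdot\mathfrak S(\alpha)^{-1}\mathfrak S(a),$$
where either $\alpha=a$, or $\alpha\equiv t$ with $0<t<\min a$. The last factor is $1$ or $\mathfrak S(a-t)$, respectively. For $\alpha=a$ the rows $A_i(\alpha_i)$ form the pipe dream of Theorem 3(i).

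**(S) Strips.** Take $M=\lfloor mn\rfloor$ rows, where $m>1$, each equal to $A(1)$ or $\tilde A(1)$.

The point $(k,j)$ is the gap between positions $k$ and $k+1$ after $j$ rows. Its scaled coordinates are $(s,\tau)=(k/n,j/n)$. Let $\operatorname{Res}$ denote the coefficient of $\zeta^{-1}$ in the expansion at infinity.

**Lemma 1.** *Suppose that $\bar VU$ is a product of elements $A(c)^{\pm1}$. Let $g(\zeta)$ be the corresponding product of the functions $(1-c/\zeta)^{\mp1}$. Then*
$$Z(z,z'):=\langle U\mathfrak S(z)\mathfrak S(z')^{-1}V\rangle=\det\big[\operatorname{Res}\zeta^{n+j-1}g\,f_i\big]_{i,j=1}^n,\qquad f_i=\prod_{l\le i}\frac1{(\zeta-z_l)(\zeta+z_l')}.$$

*Proof.* Put $\Gamma(z)=A(z_1)\cdots A(z_n)$. Split the $i$-th factor as $A_i(z_i)\cdot h_{i-1}(z_i)\cdots h_1(z_i)$ and move the second parts to the right. This gives $\Gamma(z)=\mathfrak S(z)\,\overline{\mathfrak S(z^*)}^{\,-1}$, or equivalently
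$$\overline{\mathfrak S(z)}=\Gamma(z^*)^{-1}\mathfrak S(z^*).\tag{6}$$
Therefore $Z(z,z')=\langle\mathfrak S(z'^*)^{-1}\,\Gamma(z'^*)\bar VU\,\mathfrak S(z)\rangle$.

The permutation $1^K\times w_0\in S_{K+n}$ is vexillary. By [M, Ch. VI] or [F, §9], its double Schubert polynomial in variables $(z;y)$ is the $n\times n$ determinant whose $(i,j)$ entry is the coefficient of $\zeta^{-(n-2i+j)}$ in
$$\prod_{l\le K+n-i}(1-y_l/\zeta)\Big/\prod_{l\le K+i}(1-z_l/\zeta).$$
Setting the first $K$ generators to zero turns $\mathfrak S(c_1,\dots,c_K,z)$ into $A(c_1)\cdots A(c_K)\mathfrak S(z)$. So this formula computes $Z(z,z')$, with generating function
$$g\prod_{l\le n}(1+z_l'/\zeta)^{-1}\prod_{l>i}(1+z'_l/\zeta)\prod_{l\le i}(1-z_l/\zeta)^{-1}=g\,\zeta^{2i}f_i.\qquad\square$$

For a triangle we take $U=\mathfrak S(a^*)^{-1}$ and $V=\mathfrak S(a)$. By (6), $g=\prod_l(1+a_l/\zeta)$.

For a strip, $U$ is the product of the first $j$ rows and $V$ is the product of the others. Then $\bar VU=A(1)^{M-b}\tilde A(1)^b$ for some $b$, and
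$$g=(1-\zeta^{-2})^b(1-\zeta^{-1})^{-M}.$$

Consider $J$ consecutive rows of type $A$ that follow row $j$. Cut the $i$-th of them just after its tile $h_{k_i}$, where $k_1<\dots<k_J$. The product of everything before this staircase cut is $U\mathfrak S(z)$. The vector $z$ has the weights of these rows in the places $k_1,\dots,k_J$. Its other entries are zero, except that in a triangle it begins with $\alpha_1,\dots,\alpha_j$.

A $J\times J$ square of tiles lies between two such cuts $z$ and $z'$, with $k_i=k+J+i$ and $k_i'=k+i$. More generally, suppose that $z$ and $z'$ differ by a permutation of a *window* of places $k+1,\dots,k+k_0$, with $k_0$ bounded. A pattern of tiles between these cuts, with reduced word $v$, has probability
$$(\text{weight of the pattern})\cdot\partial_vZ(z,z')/Z.\tag{7}$$
Here $\partial_v$ acts on $z$, and $Z=\langle UV\rangle=Z(z,z)$. The functions $f_i$ with $i\le k$ or $i\ge k+k_0$ are symmetric in the window variables, so $\partial_v$ acts only on the remaining rows of the determinant.

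Let $W$ be the span of the polynomial parts of $\zeta^{n+j-1}g$, $1\le j\le n$. We shall see that each odd polynomial $o$ of degree less than $2n$ is the odd part of a unique $\Pi o\in W$. Put
$$Q_i(\xi)=\prod_{l\le i}(\xi-z_l^2),\qquad o_j=\zeta Q_{j-1}(\zeta^2).$$
Then $\operatorname{Res}\big(\Pi o_j/Q_i(\zeta^2)\big)=\delta_{ij}$. In the basis $\Pi o_j$ of $W$, the rows of the determinant outside the window become unit vectors.

Thus (7) is a fixed polynomial in the tile weights and in finitely many numbers $\operatorname{Res}(\Pi o\cdot f)$, where
$$o=Q_k(\zeta^2)\cdot(\text{odd polynomial}),\qquad f=\frac{\text{polynomial}}{Q_{k+k_0}(\zeta^2)}$$
and both polynomials have bounded degree.

## 2. The local limit

In this section we construct the measures $\mu_\kappa$ and prove Theorem 3(i).

First we attach parameters $R>0$ and $\kappa\in(0,1)$ to a macroscopic point. In a triangle, for $0\le\tau<s<1$, define them by
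$$\frac{s-\tau}{R^2}+\int_0^\tau\frac{d\ell}{R^2+\alpha(\ell)^2}=\int_0^1\frac{d\ell}{R^2+a(\ell)^2},\qquad \kappa=\frac{\alpha(\tau)^2}{\alpha(\tau)^2+R^2}.\tag{8}$$
Put $c_0=0$ if $\alpha=a$, and $c_0=t^2$ otherwise. The difference of the two sides of the first equation, multiplied by $R^2+c_0$, is strictly decreasing in $R$. So the root is unique and increases with $s$.

In a strip put $u=2s-1$ and $\beta=\lim(M-2b)/n$, and assume $|u|<1$ and $|\beta|<m$. Define $\kappa=1/(1+R^2)$ as the smaller root of
$$(1-\kappa)(1-m^2\kappa)-(u-\beta\kappa)^2=0.\tag{9}$$
This convex quadratic is positive at $0$ and nonpositive at $m^{-2}$ and at $1$. Its smaller root is therefore simple and lies in $(0,m^{-2}]$.

For a rational function $\varphi$ with real poles put
$$\Phi_R(\varphi)=\frac1{\pi i}\int_{-iR}^{iR}\varphi(\zeta)\,d\zeta,$$
where the path lies in the right half-plane and passes to the right of all poles.

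**Proposition 2.** *Let the window approach an interior point of a triangle, or a point of a strip with $\beta\ge u$. Then $\operatorname{Res}(\Pi o\cdot f)-\Phi_R(of)\to0$.*

*Proof.* For even $f$, both terms equal $\operatorname{Res}(of)$. From now on $f$ is odd.

*Triangles.* The space $W$ consists of the polynomials of degree less than $2n$ that are divisible by $\prod(\zeta+a_l)$. Hence $\Pi o-o$ is the polynomial in $\xi=\zeta^2$ that interpolates $o(\sqrt\xi)$ at the points $a_l^2$.

Let $Q$ be $Q_k$ times the factors $\xi-z_l^2$ coming from the nonzero $z_l$ in the window. Write
$$o=\zeta\,Q(\xi)\varphi_1(\xi),\qquad f=\zeta\,\varphi_2(\xi)/Q(\xi),\qquad T(\xi)=Q(\xi)\Big/\prod_l(\xi-a_l^2).$$
The poles of $\varphi_1$ are positive, and $\varphi_2$ has no pole except at $0$. Hermite's interpolation formula gives
$$\operatorname{Res}(\Pi o\cdot f)=\frac1{(2\pi i)^2}\oint\!\!\oint\sqrt\eta\,\varphi_1(\eta)\varphi_2(\xi)\frac{T(\eta)}{T(\xi)}\frac{d\eta\,d\xi}{\xi-\eta}.$$
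Here $\eta$ runs over the boundary of a large disc slit along the negative axis, and $\xi$ runs over a larger circle.

Let $R_n$ maximize $|T(-r^2)|$ over $r\ge0$. The logarithmic derivative of this function leads to (8). So $R_n\to R$, and $|T(-r^2)/T(-R_n^2)|$ tends to zero for $r\ne R$. For large $r$ the ratio is at most $(\mathrm{const}/r)^{\delta n}$ with some $\delta>0$.

Shrink the $\xi$-contour to the circle through $-R_n^2$ with centre $c_0$. After cancellation, the zeros of $T$ lie in $[0,c_0]$ and its poles lie to the right of $c_0$. Hence $|T(\xi)|\ge|T(-R_n^2)|$ on this circle. The residue at $\xi=\eta$ contributes $\Phi_{R_n}(of)$. In the remaining double integral, open the $\eta$-contour onto the negative axis. The result is bounded by a constant times
$$\int_0^\infty\sqrt\lambda\,|\varphi_1(-\lambda)|\,\Big|\frac{T(-\lambda)}{T(-R_n^2)}\Big|\oint\frac{|d\xi|}{|\xi+\lambda|}\,d\lambda,$$
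which tends to zero by dominated convergence.

*Strips.* We derive a formula of the type used by Petrov [P]. Index the coefficient of $\zeta^{2n-1-x}$ by $x\in\{0,\dots,2n-1\}$, and discard negative powers of $\zeta$.

For $b=0$, the elements of $W$ are the sequences $(x+1)\cdots(x+M-n)\,r(x)$, where $r$ is a polynomial of degree less than $n$. The corresponding map $\Pi_0$ is thus Lagrange interpolation from the even points. For general $b$ we have $\Pi=(1-\zeta^{-2})^b\,\Pi_0\,(1-\zeta^{-2})^{-b}$.

It suffices to take $o=\zeta^{2n-1-x'}$ and $f=\zeta^{x-2n}(1-\zeta^{-2})^{-J}$. Here $x'$ is even, $x$ is odd, and both equal $2(n-k)+O(1)$. Put $e=(x-x')/2$ and $l=(x-y)/2$, and define
$$L(y)=\prod_{i=1}^{M-n}(y+i)\prod_{i=0}^{n-1}(y-2i),\qquad Y(\eta)=\binom{\frac{\eta-x'}2+b-1}{b-1},\qquad c(y)=(-1)^l\binom{b-J}l.$$
Then
$$\operatorname{Res}(\Pi o\cdot f)=\sum_{\substack{y\text{ odd}\\0<y\le x}}c(y)\sum_{\substack{\eta\text{ even}\\x'\le\eta<2n}}\frac{L(y)Y(\eta)}{L'(\eta)(y-\eta)}.$$

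Let $\lambda=l/b$ and $\hat y=1-u-(m-\beta)\lambda$, so that $y/n\approx\hat y$. The ratio of the values of $|cL|$ at $y+2$ and at $y$ is asymptotic to
$$\frac{\lambda(\hat y+m-1)^2}{(1-\lambda)\hat y(2-\hat y)}.$$
The denominator minus the numerator is the quadratic (9), evaluated at $\lambda$. So $|cL|$ attains its maximum at a point $y_0$ with $\lambda\to\kappa$, and $y_0/n$ has a positive limit. At macroscopic distance from $y_0$ it is exponentially smaller.

With $\eta_0=y_0+\frac12$, the residue theorem turns the inner sum into
$$Y(y)\mathbf 1_{y>\eta_0}-\frac1{2\pi i}\int_{\eta_0-i\infty}^{\eta_0+i\infty}\frac{L(y)Y(\eta)}{L(\eta)(y-\eta)}\,d\eta.\tag{10}$$
The reflection formula gives
$$c(y)Y(y)=-\frac{\sin\pi e}{\pi}\,\frac{\Gamma(l-e)}{l!}\,\frac{\Gamma(b-l+e)}{(b-J-l)!}\,\frac{(b-J)!}{(b-1)!}\sim-\frac{\sin\pi e}{\pi b}\,\lambda^{-e-1}(1-\lambda)^{e+J-1}.$$
For $e<0$, the first term of (10) therefore contributes
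$$-\frac{\sin\pi e}\pi\int_0^\kappa\lambda^{-e-1}(1-\lambda)^{e+J-1}d\lambda$$
in the limit. For $e>0$ we use the exact sum $\sum_{l=0}^{b-J}c(y)Y(y)=\binom{e+J-1}{J-1}$ and obtain
$$\binom{e+J-1}{J-1}+\frac{\sin\pi e}\pi\int_\kappa^1\lambda^{-e-1}(1-\lambda)^{e+J-1}d\lambda.$$
Both expressions equal $\Phi_R\big(\zeta^{2e-1}(1-\zeta^{-2})^{-J}\big)=\Phi_R(of)$. To see this, move the path to the imaginary axis, outside $[-iR,iR]$ in the first case and inside it in the second, and substitute $\lambda=1/(1+|\zeta|^2)$.

It remains to bound the integral in (10). Since $\beta\ge u$, all but $o(n)$ zeros of $Y$ are zeros of $L$. The others lie to the left of $-(M-n)$. We pair them with odd negative zeros of $L$, which are closer to the contour. On the contour this gives
$$|Y/L|(\eta)\le\mathrm{const}\cdot|Y/L|(y_0)\,\frac n{n+|\operatorname{Im}\eta|}.$$
Since $c(y_0)Y(y_0)=O(1/n)$, the total contribution of the integrals is at most
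$$\frac{\mathrm{const}}n\sum_y\frac{|cL|(y)}{|cL|(y_0)}\log\frac{\mathrm{const}\cdot n}{|y-\eta_0|}\longrightarrow0.\qquad\square$$

By (7) and Proposition 2, the probability of every finite pattern converges. Rescaling $\zeta$ by the row weight shows that the limit depends only on $\kappa$, and it does so continuously. It does not change under bounded shifts of the pattern. This defines a translation-invariant measure $\mu_\kappa$ and proves Theorem 3(i).

For a single tile of weight $1$ we have $of=1/(\zeta^2-1)$. So the density of crosses is
$$\Phi_R\big((\zeta^2-1)^{-1}\big)=\frac2\pi\arctan\frac1R=\frac2\pi\arcsin\sqrt\kappa.$$

To prove ergodicity, place two $J\times J$ squares along one staircase cut, with $\Lambda$ zeros of $z$ between their windows. The limiting determinant has two diagonal blocks, one for each square. In one off-diagonal block, $of$ is $\zeta^{2\Lambda}$ times a fixed polynomial. Integration over $[-iR,iR]$ bounds these entries by $O(R^{2\Lambda}/\Lambda)$. In the other, $of$ is $\zeta^{-2\Lambda}$ times a fixed rational function. A path in $|\zeta|\ge R$ bounds these entries by $O(R^{-2\Lambda})$. The two squares thus become independent as $\Lambda\to\infty$, and ergodicity follows.

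Finally, strips have two symmetries. Reversing the order of all tiles exchanges $A$ and $\tilde A$ and preserves $(u,\beta)$. The bar automorphism exchanges them and changes the sign of $(u,\beta)$. Both preserve $\kappa$. Hence, without the restriction $\beta\ge u$, the local limit in a block of rows $A(1)$ is $\mu_\kappa$ or its rotation by $\pi$. In a block of rows $\tilde A(1)$ it is a reflection of $\mu_\kappa$.

## 3. Speeds of the wires

In this section we prove Theorem 3(ii). We obtain a lower bound for the flux from the strips and a matching upper bound from the density of crosses.

Let $D(P,P')$ be the number of wires that separate two points. It satisfies the triangle inequality and depends only on the tiles in a square containing both points. Moreover, $D((k,j),(k+1,j))=1$. The number $D((k,j),(k,j+1))$ is $2$ if the tile between these points is a cross, and $0$ otherwise.

**Lemma 3.** *There is a seminorm $\hat F_\kappa$ on $\mathbb R^2$, upper semicontinuous in $\kappa$, such that*
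$$J^{-1}\max_{|P|,|P'|\le J}|D(P,P')-\hat F_\kappa(P'-P)|\to0\quad\text{in }L^1(\mu_\kappa).\tag{11}$$
*It satisfies $|v|\le\hat F_\kappa(v,1)\le|v|+\frac4\pi\arcsin\sqrt\kappa$. Write $\hat F_\kappa(v,1)=\sup_{|p|<1}(pv+\hat H_\kappa(p))$ with $\hat H_\kappa\ge0$ concave. Then*
$$\frac12\int_{-1}^1\hat H_\kappa(p)\,dp\le\frac2\pi\arcsin\sqrt\kappa.\tag{12}$$

*Proof.* For $P\in\mathbb Z^2$, Kingman's theorem gives a limit of $D(0,JP)/J$. It is invariant under all translations, hence constant. It equals $\inf_J\mathbb E\,D(0,JP)/J$, an infimum of continuous functions of $\kappa$. Stationarity and the Lipschitz property of $D$ give (11). The bounds on $\hat F_\kappa$ follow from the values of $D$ on unit steps and from $D((0,0),(k,j))\ge|k|$.

For (12) we use an area argument of the kind found in [I]. Put $e_0=\frac12(\hat H(1-)+\hat H(-1+))$. Then
$$\hat F(v,1)=\tfrac12\int|v+\hat H'(p)|\,dp+e_0.$$
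So $\hat F$ is the separation distance of a translation-invariant measure on straight lines. This measure consists of lines of slope $ds/d\tau=-\hat H'(p)$ with intensity $ds\,dp/2$, and of horizontal lines with intensity $e_0\,d\tau$. Its density of intersecting pairs is
$$\frac18\iint|\hat H'(p)-\hat H'(p')|\,dp\,dp'+e_0=\frac12\int\hat H\,dp.$$

Now take a large square. The number of wires joining two disjoint boundary arcs is half an alternating sum of four distances between the endpoints of the arcs. By (11), the scaled distribution of the pairs of endpoints of wires converges to that of the straight lines. Two wires with interlacing endpoints must cross. Fatou's lemma gives (12). $\square$

We record some properties of the functions (5). Put $\phi=\frac\pi2-\psi$. From $d\phi/d\theta=-C$ and $C^2=1-(1-\kappa)/\sin^2\phi$ we get
$$V_\kappa=1-(1-\kappa)\frac{\sin\phi-\phi\cos\phi}{\sin^3\phi}<1,$$
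$$\frac{dV_\kappa}{d\theta}=C(1-\kappa)\frac{\phi(1+2\cos^2\phi)-3\sin\phi\cos\phi}{\sin^4\phi}>0\qquad(|p|<1).$$
The last inequality is $y(2+\cos y)>3\sin y$ with $y=2\phi$. So $H_\kappa$ is strictly concave, and it vanishes at $\pm1$. Also
$$\frac12\int H_\kappa\,dp=\frac2{\pi^2}\int\phi\,d\phi=\frac2\pi\arcsin\sqrt\kappa.\tag{13}$$
Put
$$F_\kappa(v,1)=\max_{|p|\le1}(pv+H_\kappa(p))=\tfrac12\int|v-V_\kappa(p)|\,dp,$$
and extend $F_\kappa$ to a norm. We must show that $\hat F=F$.

Once the sign of $\theta$ is fixed, $\theta$ and $\psi$ are functions of $(\kappa,C)$, through $\sin^2\psi=(\kappa-C^2)/(1-C^2)$ and $\tan\psi=C\tan\theta$. Differentiation gives
$$\partial_C\theta=-\frac{\cot\psi}{1-C^2},\qquad\partial_\kappa\Xi=\theta,\qquad\partial_C\Xi=-\psi-\sin\psi\cos\psi,\qquad\text{where }\Xi=\kappa\theta-C\psi.\tag{14}$$

We next describe the test strips. Let $\sigma:[0,m]\to\{0,1\}$ be a step function with $\int\sigma<m$. The value $1$ stands for rows $A(1)$, and the value $0$ for a fine alternation of blocks of $A(1)$ and $\tilde A(1)$. Accordingly,
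$$\beta(\tau)=\int_0^\tau\sigma-\int_\tau^m\sigma,$$
and $\kappa(s,\tau)$ is given by (9). Put $\hat H^1=\hat H$ and $\hat H^0(p)=\frac12(\hat H(p)+\hat H(-p))$, and let $\hat F^\sigma(v)=\sup_p(pv+\hat H^\sigma(p))$. Define $H^\sigma$ and $F^\sigma$ from $H$ in the same way, so that $H^\sigma=C(1-2\sigma\psi/\pi)$.

**Lemma 4.** *Every Lipschitz path $s:[0,m]\to(0,1)$ with $s(m)=1-s(0)$ satisfies $\int_0^m\hat F^\sigma_\kappa(\dot s)\,d\tau\ge1$.*

*Proof.* All $n$ wires separate $(k,0)$ from $(n-k,M)$. First consider a strip made of finitely many macroscopic blocks, and a polygonal path with rational slopes. Divide the path into pieces of $J$ rows, apply the triangle inequality and take expectations. Let $n\to\infty$ and then $J\to\infty$. By Section 2, the length of the path is at least $1$, where length is measured by $\hat F_\kappa(\dot s,1)$ in blocks of type $A$ and by $\hat F_\kappa(-\dot s,1)$ in blocks of type $\tilde A$. Upper semicontinuity in $\kappa$ extends this to Lipschitz paths.

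Where $\sigma=0$, alternate short blocks of equal length and use the velocities $\dot s\pm r(\tau)$ in them, with $r$ bounded and measurable. Let the block length tend to zero, and use upper semicontinuity again. The integrand becomes $\frac12\big(\hat F(\dot s+r,1)+\hat F(r-\dot s,1)\big)$. Its infimum over $r$ is $\hat F^0(\dot s)$. $\square$

**Lemma 5.** *Through every point $(s,\tau,p)$ with $0<C<1/m$ there passes a solution of $\dot s=-\partial_pH^\sigma$, $\dot p=\partial_sH^\sigma$ defined on $[0,m]$. It satisfies $s(m)=1-s(0)$ and $\int_0^mF^\sigma_\kappa(\dot s)\,d\tau=1$, and it spends zero time in any null set of values of $\kappa$. For $\beta=0$ and $c>0$, the set $\{(s,p):C\ge c\}$ has area $2(1-mc)_+$.*

*Proof.* Put $\omega=u-\beta\kappa$, so that $\omega^2=(1-\kappa)(1-m^2\kappa)$. For fixed $C$ let
$$S=C\tau+\frac1\pi\Big(\beta\,\Xi+\int\theta\,d\omega\Big).$$
By (14) and $d\beta=2\sigma\,d\tau$, we have $dS=p\,ds+H^\sigma d\tau$. So $S$ solves the Hamilton–Jacobi equation, and $C$ and $\partial_CS$ are constant along solutions.

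Parametrize the level set of $C$ by an angle $\chi$:
$$r^2=\frac{m^{-2}-C^2}{1-C^2}<1,\qquad\sin\psi=r\cos\chi,\qquad\omega=mr(1-C^2)\cos\psi\sin\chi.$$
Then $\kappa=C^2+(1-C^2)r^2\cos^2\chi$, and (14) gives $-\partial_C\theta\,d\omega=m(1-r^2\cos2\chi)\,d\chi$. The integral of $\theta\,d\omega$ over a $\chi$-interval of length $\pi$ therefore has derivative $-m\pi$ in $C$. It vanishes at $C=1/m$, so it equals $\pi(1-mC)$. This proves the area formula.

The equation $\partial_CS=\mathrm{const}$ reads
$$\pi\tau=\beta(\tau)(\psi+\sin\psi\cos\psi)+m(\chi-r^2\sin\chi\cos\chi)+\mathrm{const}.$$
The $\chi$-derivative of the right side is $m(\cos^2\psi+r^2\sin^2\chi)-2\beta r\cos\psi\sin\chi>0$. Also $|\dot\beta\,(\psi+\sin\psi\cos\psi)|<\pi$. So $\chi$ is an increasing bi-Lipschitz function of $\tau$, which gives the claim about null sets.

Since $\beta(m)=-\beta(0)$, the equation gives $\chi(m)=\chi(0)+\pi$. Hence $u(m)=-u(0)$, and $\beta\,\Xi$ has the same value at the two ends. The length of the solution is the increment of $S$, which is $mC+(1-mC)=1$. $\square$

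*Proof of Theorem 3(ii).* **Step 1: the even part.** Take $\sigma\equiv0$. For $c>0$, let $\hat\Delta(c,\kappa)$ be half the length of $\{p:\hat H^0_\kappa(p)\ge c\}$. Define $\Delta$ from $H^0=C$ in the same way. A supporting line of the even concave function $\hat H^0$ shows that
$$\inf_{\vartheta>0}\big[\vartheta\hat F^0_\kappa(1/\vartheta)-c\vartheta\big]\le\hat\Delta(c,\kappa).$$
Given $\varepsilon>0$, choose a measurable function $\vartheta(s)=\vartheta(1-s)>0$ with finitely many values such that
$$\int_0^1\big(\vartheta\hat F^0_\kappa(1/\vartheta)-c\vartheta-\hat\Delta\big)_+ds<\varepsilon.$$
Near $s=0$ and $s=1$ we have $\kappa\to0$, so $\hat F_\kappa^0(0)<c$ there and $\vartheta$ may be taken arbitrarily large. We can thus assume that $\int_0^1\vartheta\,ds>m$. Choose $s_0$ with $\int_{s_0}^{1-s_0}\vartheta\,ds=m$, and apply Lemma 4 to the path $d\tau/ds=\vartheta$. As $\varepsilon\to0$ we get $1\le mc+\int_0^1\hat\Delta\,ds$. By the area formula of Lemma 5,
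$$\int_0^1\hat\Delta(c,\kappa(s))\,ds\ge\int_0^1\Delta(c,\kappa(s))\,ds.$$

By (12) and (13), the opposite inequality holds after integration over $c$. So equality holds for almost all $(c,m)$. Fix a typical $c$, and put $G=\hat\Delta-\Delta$ and $\varkappa=m^{-2}$. Since $|u|=m\sqrt{(1-\kappa)(\varkappa-\kappa)}$, for almost all $\varkappa\in(0,1)$ we have
$$\int_0^\varkappa G(\kappa)\Big(\sqrt{\frac{1-\kappa}{\varkappa-\kappa}}+\sqrt{\frac{\varkappa-\kappa}{1-\kappa}}\Big)d\kappa=0.$$
The left side is the Abel transform of
$$G(\kappa)\sqrt{1-\kappa}+\frac12\int_0^\kappa\frac{G(\kappa')\,d\kappa'}{\sqrt{1-\kappa'}}.$$
The Abel transform is injective, so this function vanishes. Gronwall's inequality gives $G=0$ almost everywhere. Therefore $\hat F^0_\kappa=F^0_\kappa$ for almost every $\kappa$.

**Step 2: the whole norm.** Fix $\kappa_0\in(0,1)$ and $|p_0|<1$, and choose $1<m<\kappa_0^{-1/2}$. Let $\sigma=0$ on $[0,m-\varepsilon]$ and $\sigma=1$ afterwards. Take a solution from Lemma 5 with $(\kappa,p)=(\kappa_0,p_0)$ at time $m$. By Lemmas 4 and 5 and Step 1,
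$$\int_{m-\varepsilon}^m\big(\hat F_\kappa(\dot s,1)-F_\kappa(\dot s,1)\big)\,d\tau\ge0.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Upper semicontinuity gives $\hat F_{\kappa_0}(v,1)\ge F_{\kappa_0}(v,1)$ at $v=V_{\kappa_0}(p_0)$. Outside the range of $V_{\kappa_0}$ we have $F_{\kappa_0}(v,1)=|v|\le\hat F_{\kappa_0}(v,1)$. Thus $\hat H_{\kappa_0}\ge H_{\kappa_0}$, and (12) and (13) force equality. $\square$

## 4. Trajectories

In this section we show that the wires of a triangle follow a Hamiltonian flow, and then we integrate the flow.

Let $\Omega=\{0\le\tau<s<1\}$, with $\kappa$ given by (8). A *characteristic* is a solution of
$$\dot s=V_\kappa(p),\qquad\dot p=\partial_sH_\kappa(p),\qquad|p|<1.$$
Regard each wire as a curve in the scaled triangle, stopped when it leaves the last of its tiles. We parametrize it by $2\tau-s+s(0)$. Up to $O(1/n)$, this is the number of tiles passed divided by $n$.

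**Proposition 6.** *Almost surely, every limit point of the empirical measure of the wires has the following form. The wires follow characteristics until they first leave $\Omega$, and $(s(0),p(0))$ is uniform on $(0,1)\times(-1,1)$.*

*Proof.* The scaled wires and the functions $D/n$ are uniformly Lipschitz. Let $(\mathfrak m,D)$ be a joint subsequential limit in distribution. For a curve in $\Omega$ put $|\gamma|=\int F_\kappa(\dot\gamma)$. We claim that almost surely:

(a) $D(P,P')\le|\gamma|$ for every Lipschitz curve $\gamma$ in $\Omega$ from $P$ to $P'$;

(b) equality holds for all initial arcs in $\Omega$ of $\mathfrak m$-almost every curve.

For (a), divide a polygonal curve into pieces of $J$ lattice steps. Apply the triangle inequality, the local convergence of Section 2, and (11).

For (b), mark on each wire, after every $J$ tiles, the adjacent lattice point $P_i$ on its left. Any other wire crosses this wire at most once, so $D$ is additive along the points $P_i$. Each lattice point is adjacent to at most four wires. Average over the wires and over the $J$ choices of the first mark. The mean of
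$$\frac1n\sum_i\big|D(P_i,P_{i+1})-F_{\kappa(P_i)}(P_{i+1}-P_i)\big|$$
is then bounded by a constant times the spatial average of errors of the form (11). It tends to zero if $J\to\infty$ slowly enough. Lower semicontinuity of length under uniform convergence gives (b).

So almost every curve minimizes length. Write $\dot\gamma=(e_s,e_\tau)$. This vector is nonzero and has $e_\tau\ge0$, so $F_\kappa$ is continuously differentiable in $e_s$ and $\kappa$ there. Put $p=\partial F_\kappa/\partial e_s\in[-1,1]$. Varying the coordinate $s$ along the curve shows that $p$ has an absolutely continuous version, with $dp=\partial_sH_\kappa(p)\,d\tau$.

Locally, $|\partial_sH_\kappa(p)|\le\mathrm{const}\,(1-|p|)$. Hence the curve is a characteristic, or else $p\equiv1$ or $p\equiv-1$. In the last two cases its velocity is at least $V_\kappa(1)$ or at most $V_\kappa(-1)$, respectively. Let $\nu_s$ be the conditional law of $p(0)$ given $s(0)=s$.

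After any number of rows the positions of the wires are uniform. Therefore
$$D((s,0),(s',\tau))=2\,\mathfrak m\big(s(0)<s,\ s(\tau)>s'\big)+s'-s.$$
Put $s'=s+v\tau$, apply (a) and integrate over $s$ in an interval. Divide by $\tau$ and let $\tau\to0$. By Fatou's lemma, for almost every $s$,
$$2\nu_s(\{1\})\,(V_\kappa(1)-v)\le F_\kappa(v,1)-v.$$
The right side is $o(V_\kappa(1)-v)$ as $v\uparrow V_\kappa(1)$. So $\nu_s(\{1\})=0$, and in the same way $\nu_s(\{-1\})=0$. Thus almost all curves are characteristics.

At a Lebesgue point of $s\mapsto\nu_s$ we now have, locally uniformly in $v$,
$$\tau^{-1}D((s,0),(s+v\tau,\tau))\longrightarrow f(v)=\int|V_\kappa(p)-v|\,\nu_s(dp).$$
By (a), $f\le F_\kappa(\cdot,1)$. By (b), equality holds at $v=V_\kappa(p)$ for $\nu_s$-almost every $p$. At such a point the convex function $f$ touches a differentiable function from below. It is therefore differentiable there, with the same slope $p$. So $\nu_s$ has no atoms, and $2\nu_s([-1,p])-1=p$ for $\nu_s$-almost every $p$. This means that $\nu_s$ is uniform. $\square$

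We now integrate the flow. Put $\rho=R/\cos\theta$. For a weight $c>0$, the quantities in (5) and (14) that correspond to $\kappa_c=c^2/(c^2+R^2)$ are $C_c=c/\sqrt{c^2+\rho^2}$, the angle $\psi_c$ of the introduction, and $\Xi_c$. Equation (8) reads
$$s=1-\int_0^1\kappa_a\,d\ell+\int_0^\tau\kappa_\alpha\,d\ell.$$
For fixed $\rho$ and a fixed sign of $\theta$ define
$$S=\int_0^\tau\Big(C_\alpha+\frac2\pi\Xi_\alpha\Big)d\ell-\int_0^1\Big(C_a+\frac2\pi\Xi_a\Big)d\ell.$$
By (14), $dS=p\,ds+H_\kappa\,d\tau$. Since $\partial_\rho C_c=-\varpi_c$, the characteristics conserve $\rho$ and
$$I=\frac12\partial_\rho S=\int_0^1K_{a(\ell)}(\rho,\theta)\,d\ell-\int_0^\tau K_{\alpha(\ell)}(\rho,\theta)\,d\ell.\tag{15}$$
For $\rho$ fixed we also have
$$2\partial_sI=\partial_\rho p,\qquad2(\partial_s+\partial_\tau)I=(1-V_\kappa)\,\partial_\rho p.\tag{16}$$
Both derivatives have the sign of $\theta$, because $V_\kappa<1$.

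Let $I_\pm(\tau)$ be the limits of the two branches of (15) as $s\downarrow\tau$. For $\alpha\equiv t$ the radius $R$ tends to $R_t(\tau)$, so these are the functions in (3). For $\alpha=a$ it tends to $0$, and
$$I_+=0,\qquad I_-=\int_\tau^1\varpi_{a(\ell)}(\rho)\,d\ell.$$

By the first identity in (16), at time $\tau$ the map $(s,p)\mapsto(\rho,I)$ is a bijection from $(\tau,1)\times(-1,1)$ onto the region between $I_+(\tau)$ and $I_-(\tau)$. It takes $ds\,dp/2$ to $d\rho\,dI$. By the second identity, these regions decrease with $\tau$. At $\tau=0$ the region is $0<I<\int_0^1\varpi_a\,d\ell$, and its Lebesgue measure is the law (4).

A characteristic therefore leaves $\Omega$ through the side $s=\tau$. Its exit position is $X_t(\rho,I)$ if $\alpha\equiv t$, and it is the number $\ell$ of (4) if $\alpha=a$. The region at time $\tau$ has area $1-\tau$, so the exit position is uniform.

The final position of a wire is at least the position at which it first reaches this side, and it is uniform too. So the two coincide almost surely. We have found the joint limit of the positions before and after the triangle. The position before it is $X_0(\rho,I)$, by (15) at $\tau=0$.

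To combine different cuts we use the following observation.

**Lemma 7.** *Consider a limit law of the positions of a uniformly chosen wire at three successive cuts. Given the first position, or given the last, the other two are comonotone. Given the middle position, the other two are antimonotone.*

*Proof.* Suppose that the first assertion fails. Then there are rational $r_2,r_3$ such that both $\{s_2<r_2,\ s_3>r_3\}$ and $\{s_2>r_2,\ s_3<r_3\}$ have positive conditional probability, for a set of $s_1$ of positive measure. So for some $r_1$ the first event occurs with $s_1>r_1$, and the second with $s_1<r_1$, each with positive probability. These events are open. For large $n$ they give two wires that cross twice. The other cases are the same. $\square$

*Proof of Theorem 2.* Call the cut in $\mathfrak S(a^*)^{-1}\cdot\mathfrak S(a)$ the cut $0$. More generally, call the cut in
$$\mathfrak S(a^*-t)^{-1}\cdot\mathfrak S(a-t)$$
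the cut $t$. These cuts belong to one network, since the product between the cuts $t<t'$ is $e^{(t'-t)\Theta}$. The permutation between the cut $t$ and the end has the law (2), and $w(i)$ is the position at the cut $t$ of the wire that ends at $i$.

For $t>0$, the part between the cuts $0$ and $t$ is the triangle with $\alpha\equiv t$. The part between the cut $0$ and the end is the triangle with $\alpha=a$. Apply Lemma 7 inside either triangle, with an intermediate cut at a small row time $\tau$. It shows that, for given $s(0)$, the exit position is nondecreasing in $p(0)$. By Lemma 7 again, the positions at all cuts $t>0$ and at the end are comonotone given $s(0)$. So their joint limit is obtained by using the same $(s(0),p(0))$, that is, the same $(\rho,I)$, in every triangle.

For $t<0$, reverse the order of all factors. This replaces $a(\ell)$ by $a(1-\ell)$ and $t$ by $-t$. By the antimonotone case of Lemma 7, the initial momentum in the reversed network may be taken to be $-p(0)$. This replaces $(\rho,I)$ by $(\rho,\int_0^1\varpi_a\,d\ell-I)$. Since
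$$K_c(\rho,-\theta)=\varpi_c(\rho)-K_c(\rho,\theta),\qquad K_{-c}(\rho,\theta)=-K_c(\rho,-\theta),$$
the resulting position is again $X_t(\rho,I)$.

Thus the positions at any finite set of cuts, together with the final position, have the limit law given by (3) and (4). The limit is deterministic, so the convergence holds in probability. $\square$

*Proof of Theorem 1.* For $a\equiv1$ the network is $e^{2\Theta}$. It is obtained from Macdonald's random word by giving the letters the order statistics of $N$ independent uniform times in $[-1,1]$. With high probability, the number of letters before the cut $t$ is $(1+t)N/2+o(n^2)$. An error of $o(n^2)$ letters moves all but $o(n)$ wires by $o(n)$. So the preceding proof gives the convergence of the finite-dimensional distributions.

The functions $I_\pm$ are jointly continuous in $(s,t)$. By (16) and their explicit form where $R_t(s)=0$, they are strictly monotone in $s$, except where they equal $0$ or $\varpi_1(\rho)$. Hence $X_t(\rho,I)$ is continuous in $t$.

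Finally, consider a block of $\delta N$ letters. At most $\sqrt\delta\,n$ wires travel farther than $\sqrt\delta\,n$ during the block. Suppose that some wire moves more than $4\sqrt\delta\,n$ outside the interval spanned by its positions at the two ends of the block. Then it crosses one of the slower wires twice, which is impossible. Together with continuity of the limit curves, this gives convergence in $C[-1,1]$. $\square$

*Proof of the Corollary.* At a rational time, two independent limit curves almost surely have different positions, and their order changes exactly once. The swap of a random pair of wires therefore converges to their crossing point. So the swap measure has a deterministic limit, and it suffices to compute its expectation.

By symmetry take $t>0$. The letter $k$ occurs at time $t$ with rate $k\,\partial_kZ(z,z')/Z$, evaluated at $z=z'=(t,\dots,t)$. The proof of Proposition 2 for triangles applies to this cut, with $T=(\xi-t^2)^{k+1}/(\xi-1)^n$ and $R=R_t(s)$. It also applies when $R=0$, because $\varphi_2/T$ now has no pole at the origin. It gives
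$$\frac{\partial_kZ}Z\longrightarrow\Phi_R\Big(\frac\zeta{(\zeta-t)^2(\zeta+t)}\Big)=\frac2\pi\int_R^\infty\frac{r^2\,dr}{(r^2+t^2)^2}.$$
Multiplication by $2s$ gives the stated density. Its integral over $s$ is $\frac2\pi\int_0^\infty r^2(1+r^2)^{-2}dr=\frac12$, so its total mass is $1$. Scheffé's lemma completes the proof. $\square$

## Conclusion and outlook

We have carried the limit shape problem for skew Howe duality from the rectangle to the triangle. In place of a limit diagram we obtain a family of curves. They are geodesics of a Finsler metric determined by the local measures $\mu_\kappa$.

Theorem 1 describes all but a vanishing fraction of the wires. It does not describe the extreme wires or the fluctuations. An analogue of the central limit theorem of [NNS] remains open.

In Theorem 2 the difference $y_{n+1-i}-x_i$ must be constant, because Lemma 1 depends on this. In particular, the principal specialization $x_i=y_i=q^{i-1}$ with $q\ne1$ is not covered.

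The formulas suggest what happens in general. The function $\varpi_\alpha$ is the radial density of the harmonic measure of a plane in $\mathbb R^3$, seen from distance $\alpha$. Place $x_i$ and $-y_{n+1-i}$ on a coordinate axis. Give wire $i$ a random point of the plane that bisects these two points, distributed by the harmonic measure seen from either of them. We conjecture that, when $x_i-y_{n+1-i}$ is nonincreasing in $i$, the limit of $w$ is the order in which a Hele-Shaw flow started at the origin absorbs these points. This would cover the principal specialization with $q=e^{-\gamma/n}$ and $\gamma>0$.
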